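# The semimartingale property of stochastic dynamical boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear heat equation on an interval, driven by space-time white noise, whose boundary values obey stochastic differential equations with nondegenerate noise. We ask whether such a boundary value is a semimartingale. The coefficients are bounded and Lipschitz in the state, the initial datum is Lipschitz and compatible, and the control is bounded. In the underlying filtration the answer is always no. In the filtration of the boundary value itself, and for Hölder noise coefficients, it is yes exactly when the variance of the interior noise at the boundary is twice that of the boundary noise. The same condition then decides whether the law of the boundary path is absolutely continuous with respect to that of its noise. Without the Hölder assumption the two properties differ, and we characterize each by an integral test.

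*Keywords:* dynamical boundary conditions, stochastic heat equation, semimartingales, mixed fractional Brownian motion.

*2020 MSC:* 60H15, 60G48, 60G30.

## 1. Setting of the problem

A rod is heated at random along its length, and each of its ends has a heat capacity, a noise and a control of its own. Bonaccorsi, Confortola and Mastrogiacomo [6] study such a system on $[0,T]\times[0,1]$:
$$
\begin{cases}
\partial_tu=\partial_x^2u+f(t,x,u)+g(t,x,u)\dot W,\qquad u(t,i)=v_i(t),\\
\dot v_i=-b_iv_i+(-1)^i\partial_xu(t,i)+h_i(t)[z_i(t)+\dot V_i],\qquad i=0,1.
\end{cases}\tag{1}
$$
The white noise $W$ and the Brownian motions $V_0,V_1$ are independent and are given relative to a filtration $\mathcal F$. They construct a unique mild solution $\mathbf u=(u,v_0,v_1)$ in $L^2(0,1)\times\mathbb R^2$ and, under further hypotheses, a bounded optimal control $z$. See [11] for an earlier model without control.

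The second line of (1) looks like an Itô equation, but the mild formulation gives no separate meaning to the flux $\partial_xu(t,i)$. Is $v_0$ a semimartingale? Does its path have a likelihood with respect to the boundary noise, as the solution of an ordinary Itô equation would? We have not found these questions in the literature.

**Assumption 1.**

1. The functions $f,g$ are bounded, Borel, and uniformly Lipschitz in the last variable.
2. The $b_i$ are positive, and the $h_i$ are Borel with $0<\inf h_i\le\sup h_i<\infty$.
3. The initial datum $u_0$ is deterministic and Lipschitz, and $v_i(0)=u_0(i)$.
4. The control $z$ is bounded and predictable.

This assumption holds throughout. Compared with [6], it adds the lower bound on $h_i$ and item 3. We write
$$X=v_0,\qquad h=h_0,\qquad V=V_0,\qquad M_t=\int_0^th\,dV.$$
Let $\mathcal G$ be the usual augmentation of the natural filtration of $X$. Let $\mu$ and $\nu$ be the laws of $X$ and $X_0+M$ on $C[0,T]$.

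**Theorem 2.** *The process $X$ is not an $\mathcal F$-semimartingale.*

This includes the case $g=0$. For an observer who sees only $X$, however, the right amount of interior noise restores the property.

**Theorem 3.** *Suppose that $h$ is Hölder continuous and that $|g(s,x,y)-g(t,0,y)|\le C(|t-s|+x)^\kappa$ for some $\kappa>0$ and all $s,t,x,y$. The following are equivalent:*

- *(a) $X$ is a $\mathcal G$-semimartingale;*
- *(b) $\mu\ll\nu$;*
- *(c) $g(t,0,y)^2=2h(t)^2$ for all $t\in[0,T]$ and $y\in\mathbb R$.*

For measurable coefficients, set $K(t,x)=\frac{x}{2\sqrt\pi\,t^{3/2}}e^{-x^2/4t}$ and, for $r<t$,
$$Q(t,r,y)=\int_0^r\!\!\int_0^1K(t-a,x)K(r-a,x)\,g(a,x,y)^2\,dx\,da,$$
$$D(t,r,y)=\frac{Q(t,r,y)}{h(r)}-\frac{h(r)}{\sqrt{\pi(t-r)}},\qquad \Lambda(t,y)=\int_0^tD(t,r,y)^2\,dr\in[0,\infty].$$
Our main result needs only Assumption 1.

**Theorem 4.**

- *(i) $X$ is a $\mathcal G$-semimartingale if and only if $\int_0^T\Lambda(t,X_t)^{1/2}dt<\infty$ almost surely.*
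- *(ii) Let $S=\{\omega\in C[0,T]:\int_0^T\Lambda(t,\omega_t)\,dt<\infty\}$. Then $\mu|_S\ll\nu$ and $\mu|_{S^c}\perp\nu$.*

For autonomous noise coefficients the tests become deterministic.

**Theorem 5.** *Suppose that $h$ is constant and $g=g(x,y)$, and put*
$$\Lambda_*(y)=\int_1^\infty\Big(\lambda\int_0^1e^{-\lambda x}g(x,y)^2dx-2h^2\Big)^2\frac{d\lambda}{\lambda}.$$
*Then $X$ is a $\mathcal G$-semimartingale if and only if $\Lambda_*^{1/2}\in L^1_{\rm loc}(\mathbb R)$, and $\mu\ll\nu$ if and only if $\Lambda_*\in L^1_{\rm loc}(\mathbb R)$.*

Remark 1 shows that these two conditions differ, even for continuous $g$.

The factor 2 has an informal explanation. For constant $g$ and $h$ the flux has two singular parts. The interior noise produces a fractional noise of Hurst index $3/4$, with covariance $g^2/(2\sqrt{\pi|t-r|})$. The response of the rod to its boundary produces $-\int_0^t(\pi(t-r))^{-1/2}dM_r$. Regressing the first part on the observed increments gives the same kernel as the second, with coefficient $g^2/2h^2$ and the opposite sign.

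The closest earlier result is Cheridito's theorem [9]. For $H>1/2$, the sum of a Brownian motion and an independent fractional Brownian motion of index $H$ is a semimartingale in its own filtration exactly when $H>3/4$. Thus (1) lies at the critical index. General Gaussian criteria are given by Shepp [15] and Basse [2], and in the linear case with constant coefficients they would also lead to the constant 2. Cai, Chigansky and Kleptsyna [7] treat Gaussian mixtures by linear filtering, and [8] studies Gaussian inference at $H=3/4$.

Beyond the Gaussian setting, Basse-O'Connor and Rosiński [3] describe infinitely divisible semimartingales. Chong, Delerue and Mies [10] prove limit theorems for mixtures with stochastic volatility, and show in the Gaussian case that correlation destroys Cheridito's conclusion. These results do not decide our questions, because the intensity of the critical noise in (1) depends on the unobserved solution.

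Our first tool is a version of Bismut's integration by parts [5], in a direction that leaves the boundary path unchanged. The second is a shift of the noise with a prescribed endpoint, in the spirit of coupling by change of measure [1].

## 2. The boundary equation

In this section we isolate the singular parts of the flux. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, where $p\in[2,\infty)$ is arbitrary. Constants depend only on $p$, $T$ and the data unless otherwise stated.

We use three classical facts about a continuous adapted process; see [14].

- It is a semimartingale if and only if its elementary integrals with integrands bounded by 1 are bounded in probability (Bichteler–Dellacherie).
- It is a semimartingale if it is integrable and the expectations of these integrals are bounded (Rao).
- If it is a semimartingale, it remains one in any smaller filtration to which it is adapted (Stricker).

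By Girsanov's theorem, an equivalent change of probability removes the control, and this affects none of our statements. By Stricker's theorem we may then shrink $\mathcal F$. *From now on $z=0$, and $\mathcal F$ is the augmented filtration of $\mathbf W=(W,V_0,V_1)$.*

From [6] we take the following. The linear part $\mathbb A$ of (1), with domain $\{(\varphi,\varphi(0),\varphi(1)):\varphi\in H^2(0,1)\}$, is self-adjoint and nonpositive, with compact resolvent. The mild solution is unique, has continuous paths, and $\sup_t|\mathbf u(t)|$ has all moments.

**Lemma 6.** *Let $\zeta$ be predictable with values in $L^2(0,1)\times\mathbb R^2$ and $\int_0^T|\zeta|^2dt<\infty$ a.s. Let $\tilde{\mathbf u}$ solve (1) with noise $\tilde{\mathbf W}=\mathbf W+\int\zeta\,dt$, and put $\mathcal E=\exp(-\int_0^T\zeta\,d\mathbf W-\frac12\int_0^T|\zeta|^2dt)$. For every measurable $H\ge0$,*
$$\mathbb E[\mathcal E\,H(\tilde{\mathbf u},\tilde{\mathbf W})]\le\mathbb E H(\mathbf u,\mathbf W).$$

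*Proof.* Switch $\zeta$ off when its energy $\int|\zeta|^2dt$ reaches $n$. For this shift, Girsanov's theorem and uniqueness give equality. On $\{\int_0^T|\zeta|^2dt<n\}$ the two shifts have the same solution and the same exponential. Let $n\to\infty$. ∎

### 2.1 Heat kernels

Let $P_t(x,y)$ be the Dirichlet heat kernel of $(0,1)$, and let $P_t$ also denote its semigroup. The boundary kernels are $K_0(t,x)=\sum_{m\in\mathbb Z}K(t,x+2m)$ and $K_1(t,x)=K_0(t,1-x)$. All kernels vanish for negative times. On $(0,T]\times(0,1)$,
$$0\le K_0\le K\le K_0+C,\qquad P_sK_0(t,\cdot)=K_0(t+s,\cdot),\qquad \int_0^\infty K_0(t,x)\,dt=1-x.\tag{2}$$
Gaussian integration gives $\int_0^\infty K\,dx=(\pi t)^{-1/2}$, $\int_0^\infty xK\,dx=1$, and
$$\int_0^\infty K(s,x)K(t,x)\,x^\gamma dx\le C_\gamma\, s^{\gamma/2}(s+t)^{-3/2},\qquad\gamma\ge0.\tag{3}$$
For $\gamma=0$ there is equality, with $C_0=1/(2\sqrt\pi)$. Hence
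$$\int_{-\infty}^r\int_0^\infty K(t-a,x)K(r-a,x)\,dx\,da=\frac1{2\sqrt{\pi(t-r)}}.\tag{4}$$
If $|\varphi|\le1$ and $\varphi$ is supported in an interval of length $\delta$, expanding the square and using (4) gives
$$\int_0^T\!\!\int_0^1\Big(\int_0^T\varphi_rK_0(r-a,x)\,dr\Big)^2dx\,da\le C\delta^{3/2}.\tag{5}$$
Finally, (3) and $|\partial_tK(t,x)|\le Ct^{-1}K(2t,x)$ give
$$|D|\le\frac{C}{\sqrt{t-r}},\qquad|\partial_tD|\le\frac C{(t-r)^{3/2}},\qquad|D(t,r,y)-D(t,r,y')|\le\frac{C|y-y'|}{\sqrt{t-r}}.\tag{6}$$

### 2.2 A representation of the boundary value

Put $F=f(t,x,u)$, $G=g(t,x,u)$ and $N(dt,dx)=F\,dx\,dt+G\,W(dt,dx)$. The mild equation is equivalent to the weak equation: for all $\varphi\in H^2(0,1)$,
$$
\begin{aligned}
d\Big[(u,\varphi)+\sum_i\varphi(i)v_i\Big]={}&\Big[(u,\varphi'')+\sum_i\big((-1)^i\varphi'(i)-b_i\varphi(i)\big)v_i\Big]dt\\
&+\int_0^1\varphi(x)N(dt,dx)+\sum_i\varphi(i)h_i\,dV_i.
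\end{aligned}
$$
Testing with the functions $\sin n\pi x$ gives
$$u(t,x)=P_tu_0(x)+\sum_i\int_0^tK_i(t-r,x)v_i(r)\,dr+\int_0^t\!\!\int_0^1P_{t-r}(x,y)N(dr,dy).\tag{7}$$
We use this version of $u$. Now test with $\ell(x)=1-x$, and eliminate $(u(t),\ell)$ by (7). With $\Phi_t=\ell-P_t\ell=\int_0^tK_0(r,\cdot)\,dr$ we obtain
$$X_t=X_0+M_t+(u_0,\Phi_t)+\int_0^t\!\!\int_0^1\Phi_{t-r}(y)N(dr,dy)-(k_0*X)_t+(k_1*v_1)_t.\tag{8}$$
Here $*$ is convolution on $[0,t]$ and, by Poisson summation,
$$k_0(t)=b_0+\sum_{n\in\mathbb Z}e^{-n^2\pi^2t}=b_0+\frac1{\sqrt{\pi t}}\sum_{m\in\mathbb Z}e^{-m^2/t},$$
$$k_1(t)=\sum_{n\in\mathbb Z}(-1)^ne^{-n^2\pi^2t}=\frac1{\sqrt{\pi t}}\sum_{m\in\mathbb Z}e^{-(m+1/2)^2/t}.$$
Sines and affine functions span a dense subspace of $H^2$. Therefore (7), (8) and the mirror image of (8) for $v_1$ are together equivalent to (1).

**Proposition 7.** *We have $X=X_0+M+Y$, where $Y_t=B_t-J_t+\int_0^t\rho_r\,dr$, the process $\rho$ is adapted with $\sup_r\|\rho_r\|_p\le C$, and*
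$$B_t=\int_0^t\!\!\int_0^1\Phi_{t-r}(y)G(r,y)\,W(dr,dy),\qquad J_t=\frac2{\sqrt\pi}\int_0^t\sqrt{t-r}\,dM_r.$$
*Moreover,*
$$\|Y_t-Y_s\|_p\le C|t-s|^{3/4},\qquad\|X_t-X_s\|_p\le C|t-s|^{1/2},\qquad\|u(t,x)-X_t\|_p\le C\sqrt x.\tag{9}$$

*Proof.* Let $I\varphi(t)=\int_0^t(\pi(t-r))^{-1/2}\varphi_r\,dr$. The functions $k_0(t)-(\pi t)^{-1/2}$ and $k_1(t)$ belong to $C^1[0,T]$. The function $(u_0,K_0(t,\cdot))-X_0(\pi t)^{-1/2}$ is bounded, since $|u_0(x)-X_0|\le Cx$. The term of (8) containing $F$ has a bounded derivative. Thus
$$Y=B-I(X-X_0)+\int_0^\cdot\rho^0_r\,dr,\qquad\sup_r\|\rho^0_r\|_p\le C.$$
By (5) and Burkholder's inequality, $B$ is $3/4$-Hölder with values in $L^p(\Omega)$. The operator $I$ maps bounded functions to $1/2$-Hölder functions, which gives the second bound in (9). It maps $1/4$-Hölder functions vanishing at 0 to $3/4$-Hölder functions, which gives the first. The decomposition follows because $IM=J$ and
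$$(IY)'(t)=\frac{Y_t}{\sqrt{\pi t}}+\frac1{2\sqrt\pi}\int_0^t\frac{Y_t-Y_r}{(t-r)^{3/2}}\,dr$$
is bounded in $L^p(\Omega)$.

For the last bound, use $1=P_t1+\sum_i\int_0^tK_i\,dr$ to rewrite (7) as
$$
\begin{aligned}
u(t,x)-X_t={}&P_t(u_0-X_0)(x)-(X_t-X_0)P_t1(x)\\
&+\sum_i\int_0^tK_i(t-r,x)(v_i(r)-X_t)\,dr+\int_0^t\!\!\int_0^1P_{t-r}(x,y)N(dr,dy).
\end{aligned}
$$
The first line has norm at most $Cx$, since $\int P_t(x,y)y\,dy\le x$ and $P_t1(x)\le Cx/\sqrt t$. For the second line use $\int_0^\infty K(r,x)r^{1/4}dr=C\sqrt x$, $\int_0^\infty K_1(r,x)\,dr=x$, and $\int_0^\infty\!\int_0^1P_r(x,y)^2dy\,dr=x(1-x)/2$. ∎

By Kolmogorov's criterion, the $2/3$-Hölder norm of $Y$ has all moments. In particular $Y$ has zero quadratic variation. The same holds for $J$.

### Proof of Theorem 2

Let $H$ be elementary and predictable for the filtration of $V$, with $|H|\le1$. The noise $W$ is still white in the filtration $\mathcal F_t\vee\sigma(V)$, in which $H$ is known at time 0. Hence (5) gives $\|\int H\,dB\|_2\le C$, and so $\|\int H\,dX+\int H\,dJ\|_2\le C$.

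If $X$ were an $\mathcal F$-semimartingale, the Bichteler–Dellacherie theorem would make $J$ a semimartingale in the filtration of $V$. Having zero quadratic variation, $J$ would have finite variation. Since $J$ is Gaussian, this variation would be integrable by Fernique's theorem. But
$$\operatorname{Var}(J_{t+\delta}-J_t)\ge c\int_0^t\frac{\delta^2\,dr}{t+\delta-r}=c\,\delta^2\log(1+t/\delta),$$
so the expected variation along uniform partitions tends to infinity. ∎

## 3. Prediction of the flux

In this section we compute the drift seen from the boundary, up to an error bounded in every $L^p$. For $s<t$ define
$$\beta_s^t=\int_0^s\!\!\int_0^1K_0(t-a,x)G(a,x)\,W(da,dx),\qquad\eta_s^t=\int_0^s\frac{dM_r}{\sqrt{\pi(t-r)}},$$
$$Z_s^t=\int_0^sD(t,r,X_r)\,dV_r.$$
Then $\|\beta^t_s\|_p+\|\eta^t_s\|_p\le C(t-s)^{-1/4}$, and Proposition 7 gives
$$\mathbb E[X_{s+\delta}-X_s\mid\mathcal F_s]=\int_s^{s+\delta}\big(\beta_s^t-\eta_s^t+\mathbb E[\rho_t\mid\mathcal F_s]\big)dt.\tag{10}$$

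**Proposition 8.** *Uniformly in $0\le s<t\le T$,*
$$\big\|\mathbb E[\beta_s^t-\eta_s^t\mid\mathcal G_s]-Z_s^t\big\|_p\le C.$$

*Proof. Step 1: perturbing the interior.* We work on $[0,s]$. Put $\phi(a,x)=K_0(t-a,x)G(a,x)$, which is bounded there, and take $0<|\theta|\le(t-s)^{3/8}$. Let $u^\theta$ solve (7) with *the same processes $v_0,v_1$*, but with $N$ replaced by
$$N^\theta=f(a,x,u^\theta)\,dx\,da+G^\theta\,[W(da,dx)+\theta\phi\,dx\,da],\qquad G^\theta=g(a,x,u^\theta).$$
This equation has bounded Lipschitz coefficients and is solved by Picard iteration. Put $w=(u^\theta-u)/\theta$. With bounded predictable difference quotients $f',g'$,
$$\dot N:=\theta^{-1}(N^\theta-N)=G^\theta\phi\,dx\,da+f'w\,dx\,da+g'w\,W(da,dx),\tag{11}$$
and $w(r,x)=\int_0^r\!\int_0^1P_{r-a}(x,y)\dot N(da,dy)$. We claim that, with $d(x)=\min(x,1-x)$,
$$\|w(r,x)\|_p\le C\,d(x)^{3/4}(t-r)^{-3/8}.\tag{12}$$

By (2), the first term of (11) contributes at most
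$$C\int_0^rK_0(t+r-2a,x)\,da\le C\min\big(1-x,\ x/\sqrt{t-r}\big)\le C\,d(x)^{3/4}(t-r)^{-3/8}.$$
Concavity gives $P_a(d^{3/4})\le d^{3/4}$. Comparison with the half-line gives $P_a(x,y)\le Ca^{-1/2}\min(1,x/y)$. By symmetry it follows that $P_a(x,y)d(y)^{3/4}\le Ca^{-1/2}d(x)^{3/4}$, and so
$$\int_0^1P_a(x,y)^2d(y)^{3/2}dy\le Ca^{-1/2}d(x)^{3/2}.$$
Let $w_n$ be the Picard iterates, started at 0, of the linear equation for $w$. Put $m_n(r)=\sup_xd(x)^{-3/2}\|w_n(r,x)\|_p^2$. Burkholder's inequality yields
$$m_{n+1}(r)\le C(t-r)^{-3/4}+C\int_0^r(r-a)^{-1/2}m_n(a)\,da.$$
The first term increases in $r$, so iteration gives $m_n(r)\le C(t-r)^{-3/4}$ uniformly in $n$. This proves (12).

*Step 2: the change of the flux is a function.* Set
$$\psi_i(r)=\int_0^r\!\!\int_0^1K_i(r-a,y)\,\dot N(da,dy).$$
By (3), $\int_0^1 K_i(b,y)^2d(y)^{3/2}dy\le Cb^{-3/4}$, which is integrable in $b$. Hence the two terms containing $w$ are well defined, and by (12) their norms are at most $C(t-r)^{-3/8}$.

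The remaining term is
$$\int_0^r\!\!\int_0^1K_i(r-a,y)K_0(t-a,y)\,G^\theta G\,dy\,da.$$
For $i=1$ it is bounded, because one of the kernels is bounded on each half of $[0,1]$. For $i=0$, the bounds (9) and (12) and the choice of $\theta$ give
$$\|(G^\theta G)(a,y)-g(a,y,X_r)^2\|_p\le C\big(\sqrt y+(r-a)^{1/4}\big).$$
By (3), replacing $G^\theta G$ with $g(a,y,X_r)^2$ therefore costs at most
$$C\int_0^\infty b^{1/4}(2b+t-r)^{-3/2}db=C(t-r)^{-1/4}.$$
Replacing $K_0$ with $K$ costs $O(1)$, by (2). Thus, uniformly in $\theta$,
$$\|\psi_0(r)-Q(t,r,X_r)\|_p+\|\psi_1(r)\|_p\le C(t-r)^{-3/8}.\tag{13}$$
The right side is square integrable on $(0,t)$.

*Step 3: integration by parts.* By the stochastic Fubini theorem, replacing $N$ with $N^\theta$ adds $\theta\int_0^\cdot\psi_0\,dr$ to the right side of (8), and $\theta\int_0^\cdot\psi_1\,dr$ to its mirror image. Consequently $(u^\theta,v_0,v_1)$ solves (1) on $[0,s]$ with the noise shifted by
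$$\zeta=\theta\,(\phi,\,-\psi_0/h_0,\,-\psi_1/h_1).$$
Let $H\ge0$ be a bounded function of $X|_{[0,s]}$. It is unchanged by the shift. Lemma 6 and $\mathcal E-1\ge\log\mathcal E$ give
$$0\ge\mathbb E[H\log\mathcal E]=-\theta\,\mathbb E\Big[H\Big(\beta_s^t-\sum_i\int_0^s\frac{\psi_i}{h_i}\,dV_i\Big)\Big]+O(\theta^2),$$
where the last constant may depend on $s,t,H$. By (13), the expression in parentheses is within $C$ of $\beta_s^t-\eta_s^t-Z_s^t$ in $L^p$. Divide by $|\theta|$ and let $\theta\to0$ from each side. With $p'$ the conjugate exponent, we obtain
$$|\mathbb E[H(\beta_s^t-\eta_s^t-Z_s^t)]|\le C\|H\|_{p'}.$$
By duality, the conditional expectation of $\beta_s^t-\eta_s^t-Z_s^t$ given $X|_{[0,s]}$ is bounded in $L^p$. Apply this at $s'\in(s,t)$, condition on $\mathcal G_s$, and let $s'\downarrow s$. This gives
$$\|\mathbb E[\beta_s^t-\eta_s^t-Z_s^t\mid\mathcal G_s]\|_p\le C.$$

*Step 4: $Z_s^t$ is almost observable.* It remains to show that $Z_s^t$ is within $C$ of the subspace $L^p(\mathcal G_s)$.

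Let $\varphi$ be a step function on $[a,a+\delta]$ with $\mathcal G_a$-measurable values bounded by 1. The Riemann sum $\int\varphi\,dX$ is $\mathcal G_{a+\delta}$-measurable and differs from $\int\varphi\,dM$ by $\int\varphi\,dY$. Splitting the stochastic integrals in $B$ and $J$ at time $a$, we write $\int\varphi\,dY$ as $\int\varphi_r(\beta_a^r-\eta_a^r+\rho_r)\,dr$ plus two Itô integrals over $[a,a+\delta]$. The first term has norm at most $C\delta^{3/4}$. So does the integral against $W$, by (5). The integral against $M$ has norm at most $C\delta$. Therefore
$$\operatorname{dist}\Big(\int\varphi\,dM,\ L^p(\mathcal G_{a+\delta})\Big)\le C\delta^{3/4}.\tag{14}$$
By approximation, (14) holds for all $\mathcal B\otimes\mathcal G_a$-measurable $\varphi$ on $[a,a+\delta]$ bounded by 1.

Cut $[0,s]$ at the points $t_k=t(1-2^{-k})$, and put $\delta_k=2^{-k}t$. On the piece starting at $t_k$, replace $D(t,r,X_r)$ with $D(t,r,X_{t_k})$. By (6) and (9) this costs $C\delta_k^{1/2}$. By (6) and (14), the resulting integral is within $C\delta_k^{1/4}$ of $L^p(\mathcal G_s)$. These errors are summable. ∎

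Consider the grid of mesh $\Delta=2^{-n}T$. For $t\in(0,T]$ let $\lfloor t\rfloor$ be the last grid point strictly before $t$, and put
$$\alpha_t^n=\Delta^{-1}\mathbb E[X_{\lfloor t\rfloor+\Delta}-X_{\lfloor t\rfloor}\mid\mathcal G_{\lfloor t\rfloor}],\qquad\Lambda_n(t,y)=\int_0^{\lfloor t\rfloor}D(t,r,y)^2dr.$$
Note that $\Lambda_n\uparrow\Lambda$.

**Corollary 9.** *We have $\mathbb E\int_0^T|\alpha_t^n-Z^t_{\lfloor t\rfloor}|^pdt\le C$ and $\|\alpha_t^n\|_p\le C\sqrt{n+1}$.*

*Proof.* Let $s$ be a grid point and $s<t\le s+\Delta$. Use the second bound of (6) for $r<s-\Delta$ and the first for the remaining $r$. This gives
$$\|Z_s^t-Z_s^{s+\Delta}\|_p^2\le C\Big(1+\log\frac\Delta{t-s}\Big).$$
With (10) and Proposition 8 we get $\|\alpha_t^n-Z_s^{s+\Delta}\|_p\le C$. Both assertions follow, since $\|Z_s^{s+\Delta}\|_p^2\le C(n+1)$. ∎

## 4. The observed drift

In this section we compare $\alpha^n$ with $\Lambda^{1/2}$ and deduce Theorem 4. By (6) and (9), the variables
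$$\Theta_t=\Big(\int_0^t|D(t,r,X_r)-D(t,r,X_t)|^2dr\Big)^{1/2}$$
are bounded in every $L^p$.

**Proposition 10.** *For $q\in\{1,2\}$, all $n$, and all $\mathcal F$-stopping times $\tau\le T$,*
$$\mathbb E\int_0^\tau|\alpha_t^n|^qdt\le C+C\,\mathbb E\int_0^\tau\Lambda(t,X_t)^{q/2}dt,\tag{15}$$
$$\mathbb E\int_0^\tau\Lambda_n(t,X_t)^{q/2}dt\le C+C\,\mathbb E\int_0^\tau|\alpha_t^n|^qdt.\tag{16}$$

For $q=1$, martingale inequalities do not give (16), since the $L^1$ norm of a martingale does not control that of its square function. We use instead that $\Lambda_n(t,X_t)$ depends on the path only through $X_t$. The next lemma moves $Z^t_s$ while keeping $X_t$ fixed.

**Lemma 11.** *Let $s<t$, $R\ge1$, $t_0=(t-R^{-4})^+$ and $A\in\mathcal F_{t_0}$. Put $Z=Z_s^t$ and $L=(\int_0^sD(t,r,X_t)^2dr)^{1/2}$. Then*
$$\mathbb P(A,\ R\le L<2R)\le C\,\mathbb P(A,\ R\le L<2R,\ |Z|\ge R/4)+CR^{-4}.$$

*Proof.* We may assume that $R$ is large. Write $\bar D(r,y)=D(t,r,y)1_{r\le s}$, and let $|\cdot|_2$ be the norm of $L^2(0,t)$. Put $t_k=t-2^{-k}(t-t_0)$ and $\delta_k=t_{k+1}-t_k$.

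We shift only $V$, and only on $(t_0,t)$. The shift $\zeta$ is $\zeta'+\zeta''$, switched off if its energy reaches 9. A tilde marks quantities computed from the shifted noise and its solution. The first part is
$$\zeta'_r=R^{-1}\bar D(r,X_r).$$
The second part corrects the predicted displacement of $X_t$. Set $e_{-1}=0$ and define recursively, for $k\ge0$,
$$e_k=\frac1R\int_{t_0}^th(r)\bar D(r,X_{r\wedge t_k})\,dr+\tilde Y_{t_k}-Y_{t_k},\qquad\zeta''_r=-\frac{e_k-e_{k-1}}{h(r)\delta_k}\quad\text{on }(t_k,t_{k+1}].$$
Each $e_k$ is $\mathcal F_{t_k}$-measurable, so $\zeta$ is predictable. If the shift is never switched off, then
$$\tilde X_t-X_t=\int_{t_0}^th\zeta'\,dr-\lim_ke_k+\tilde Y_t-Y_t=0.\tag{17}$$

Since the energy is at most 9, we have $\mathbb E\mathcal E^{-1}\le C$. By Lemma 6 and the Cauchy–Schwarz inequality, the moment bounds for $Y$ and $\Theta_t$ also hold for $\tilde Y$ and $\tilde\Theta_t$. Hence (6) and (9) give
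$$\|e_0\|_p\le CR^{-1}\delta_0^{1/2},\qquad\|e_k-e_{k-1}\|_p\le C\delta_k^{3/4}\quad(k\ge1).$$
Dividing by $\delta_k^{1/2}$ and summing, we get $\big\||\zeta''|_2\big\|_p\le C/R$. Also, $\int_0^{t_0}\sup_y\bar D(r,y)^2dr\le C\log(2R)$.

Let $\xi=\int_0^t(\bar D(r,\tilde X_r)-\bar D(r,X_r))\,dV_r$. Outside an event of probability $CR^{-4}$, all of the following hold:

- $|\zeta''|_2\le R^{-1/2}$ and $|\int\zeta''dV|\le1$;
- $\Theta_t$, $\tilde\Theta_t$ and $|\int_0^{t_0}\bar D(r,X_r)\,dV_r|$ are at most $R^{1/2}$;
- if the bracket of $\xi$ is at most $4R$, then $|\xi|\le R^{3/4}$.

The first two items follow from the moment bounds. The third follows from the exponential martingale inequality.

Suppose in addition that $R\le L<2R$ and $|Z|<R/4$. Then $|\zeta'+\zeta''|_2\le2+2R^{-1/2}<3$, so (17) holds and $\tilde L=L$. The bracket of $\xi$ is then at most $(\Theta_t+\tilde\Theta_t)^2\le4R$. In $L^2(0,t)$, both $R\zeta$ and $\bar D(\cdot,\tilde X_\cdot)$ are within $CR^{1/2}$ of $\bar D(\cdot,X_t)$. Hence
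$$\tilde Z=Z+\xi+\int_0^t\bar D(r,\tilde X_r)\zeta_r\,dr\ge-\frac R4+\frac{L^2}R-CR^{3/4}\ge\frac R4.$$
Furthermore $\int\zeta\,dV\le\frac14+R^{-1/2}+1\le\frac32$, so $\mathcal E\ge e^{-6}$. The shift does not affect $A$. Lemma 6 now gives
$$\mathbb P(A,\ R\le L<2R,\ |Z|\ge R/4)\ge e^{-6}\big[\mathbb P(A,\ R\le L<2R,\ |Z|<R/4)-CR^{-4}\big],$$
which implies the assertion. ∎

*Proof of Proposition 10.* By Corollary 9 we may replace $\alpha_t^n$ with $Z^t_{\lfloor t\rfloor}$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E[1_{t\le\tau}|Z^t_{\lfloor t\rfloor}|^q]\le C\,\mathbb E\langle Z^t\rangle_{\lfloor t\rfloor\wedge\tau}^{q/2}.$$
If $t\le\tau$, the bracket is at most $2\Lambda(t,X_t)+2\Theta_t^2$. If $t>\tau$, it is at most $C\log(T/(t-\tau))$. Integration in $t$ gives (15).

For (16), apply Lemma 11 with $s=\lfloor t\rfloor$, $R=1,2,4,\dots$ and $A=\{\tau\ge t_0\}$. Since $\int_0^T\mathbb P(t_0\le\tau<t)\,dt\le R^{-4}$, the left side of (16) is at most
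$$T+C\sum_RR^q\Big(R^{-4}+\int_0^T\mathbb P(t\le\tau,\ R\le L<2R,\ |Z|\ge R/4)\,dt\Big).$$
The events are disjoint for different $R$, so this is at most $C+C\,\mathbb E\int_0^\tau|Z^t_{\lfloor t\rfloor}|^qdt$. ∎

### Proof of Theorem 4

Let $\tau\le T$ be a $\mathcal G$-stopping time, and let $\tau_n$ be the first point of the $n$th grid not before $\tau$. If $H$ is bounded, elementary and $\mathcal G$-predictable on this grid, then
$$\mathbb E\int_0^{\tau_n}H\,dX=\mathbb E\int_0^{\tau_n}H\alpha^n\,dt.\tag{18}$$

*Sufficiency in (i), and absolute continuity on $S$.* For $q\in\{1,2\}$ and $m\ge1$ take
$$\tau=T\wedge\inf\Big\{t:\int_0^t\Lambda(r,X_r)^{q/2}dr>m\Big\}.$$
By monotone convergence the integral up to $\tau$ is at most $m$. Fix $H$ and let $n\to\infty$ in (18). Corollary 9 gives $\mathbb E\int_\tau^{\tau_n}|\alpha^n|\,dt\le C\sqrt{(n+1)\Delta}\to0$. Hence (15) yields
$$\Big|\mathbb E\int_0^\tau H\,dX\Big|\le C_m\|H\|_{L^{q'}(dt\otimes\mathbb P)}.\tag{19}$$
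By continuity, (19) extends to bounded elementary $H$ on arbitrary partitions.

For $q=1$, Rao's theorem shows that the stopped process $X^\tau$ is a semimartingale. If the integral in (i) is finite a.s., then $\mathbb P(\tau=T)\to1$ as $m\to\infty$. So $X$ is a semimartingale.

For $q=2$, the Riesz theorem gives a predictable $\alpha\in L^2(dt\otimes\mathbb P)$ such that $X^\tau-\int\alpha\,dt$ is a martingale. Its bracket is $\int_0^{t\wedge\tau}h^2dr$. Add $\int_{t\wedge\tau}^th\,dV'$ to $X^\tau$, where $V'$ is an independent Brownian motion. The result equals $X$ on $\{\tau=T\}$ and has the form $X_0+\int\alpha\,dt+\int h\,d\bar V$ with a Brownian motion $\bar V$.

Brownian motion plus an adapted drift of a.s. finite energy has a law absolutely continuous with respect to Wiener measure [13, Theorem 7.4]. After a deterministic time change, this gives $\mathbb P(X\in E,\ \tau=T)=0$ whenever $\nu(E)=0$. Letting $m\to\infty$ proves $\mu|_S\ll\nu$.

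*Necessity in (i).* Suppose that $X$ is a $\mathcal G$-semimartingale. Let $\tau$ be the first time, capped at $T$, at which the modulus of its martingale part or the variation of its drift reaches $m$. Taking $H=\operatorname{sgn}\alpha^n$ in (18), we find
$$\mathbb E\int_0^\tau|\alpha^n|\,dt\le m+2\,\mathbb E\sup_t|X_t|.$$
By (16) and monotone convergence, $\int_0^\tau\Lambda(t,X_t)^{1/2}dt<\infty$ a.s. Let $m\to\infty$.

*Singularity on $S^c$.* Choose $\alpha^n$ as a functional on $C[0,T]$, predictable for the right-continuous canonical filtration. For $m\ge1$ put
$$\Sigma=\int_0^T(\alpha^n)^2dt,\qquad\sigma=T\wedge\inf\Big\{t:\int_0^t(\alpha^n)^2dr\ge m\Big\}.$$
On each grid cell let $H$ be the average of $\alpha^n1_{[0,\sigma]}$ over that cell. This average is known at the left endpoint, so $H$ is elementary and predictable. Moreover $\int H^2dt\le m$ and $\int H\alpha^ndt=m\wedge\Sigma$.

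Let $U=\int_0^TH\,dX$. Under $\nu$ its second moment is at most $Cm$. Under $\mu$, the variable $U-m\wedge\Sigma$ is a sum of martingale differences. Writing $H_j$ and $\Delta_j$ for the value and the increment on the $j$th cell,
$$\mathbb E(U-m\wedge\Sigma)^2\le2\,\mathbb E\sum_jH_j^2\big[(\Delta_jM)^2+(\Delta_jY)^2\big]\le Cm.$$
Here we used that the $1/2$-Hölder norm of $Y$ is square integrable. Splitting according to whether $U\ge m/2$, we obtain $(\mu\wedge\nu)(\Sigma\ge m)\le C/m$.

On $\{\Sigma<m\}$ we have $\sigma=T$. So (16) gives $\mu(\Sigma<m,\ \int_0^T\Lambda_n\,dt>m^2)\le C/m$. Therefore
$$(\mu\wedge\nu)\Big(\int_0^T\Lambda_n(t,\omega_t)\,dt>m^2\Big)\le\frac Cm.$$
Letting $n\to\infty$ and then $m\to\infty$ gives $(\mu\wedge\nu)(S^c)=0$, that is, $\mu|_{S^c}\perp\nu$. ∎

## 5. Explicit criteria

To pass from Theorem 4 to conditions on the coefficients, we need to know where $X$ spends its time.

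**Lemma 12.** *For $t\in(0,T]$, the law of $X_t$ charges every nonempty open interval.*

*Proof.* Fix $y\in\mathbb R$ and let $\mathbf e=(0,1,0)$, so that $X=(\mathbf u,\mathbf e)$. Self-adjointness gives $(e^{r\mathbb A}\mathbf e,\mathbf e)>0$. Shift $V$ on $(t-\delta,t)$ by the constant $\mathcal F_{t-\delta}$-measurable drift $\zeta$ for which
$$(e^{\delta\mathbb A}\mathbf u(t-\delta),\mathbf e)+\zeta\int_{t-\delta}^t(e^{(t-r)\mathbb A}\mathbf e,\mathbf e)h(r)\,dr=y.$$
Since $f,g,h_i$ are bounded, the mild equation gives $\|\tilde X_t-y\|_2\le C\sqrt\delta$. Take $\delta$ small and apply Lemma 6. ∎

### Proof of Theorem 3

We may assume that $\kappa<1$ and that $h$ is $\kappa$-Hölder. By (3), replacing $g(a,x,y)$ with $g(t,0,y)$ in $Q$ costs $O((t-r)^{(\kappa-1)/2})$. Extending the integration to the domain in (4) costs $O(t^{-1/2})$. Thus
$$D(t,r,y)=\frac{g(t,0,y)^2-2h(t)^2}{2h(t)\sqrt{\pi(t-r)}}+O\big((t-r)^{(\kappa-1)/2}+t^{-1/2}\big).$$
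The error is bounded in $L^2(0,t)$. Hence $\Lambda(t,y)\le C$ where $g(t,0,y)^2=2h(t)^2$, and $\Lambda(t,y)=\infty$ at all other points with $t>0$.

If (c) holds, Theorem 4 gives (a) and (b). If (c) fails, by continuity it fails on a nonempty open subset of $(0,T)\times\mathbb R$. By Lemma 12, with positive probability the path $(t,X_t)$ spends positive time there. Theorem 4 then excludes both (a) and (b). ∎

### Occupation times

For Brownian motion the next lemma is due to Engelbert and Schmidt [12]. We need it before knowing whether $X$ is a semimartingale. For local times of processes such as $M+Y$, compare Bertoin [4].

**Lemma 13.** *For Borel $\chi:\mathbb R\to[0,\infty]$, the integral $\int_0^T\chi(X_t)\,dt$ is a.s. finite if and only if $\chi\in L^1_{\rm loc}(\mathbb R)$.*

*Proof.* Let $\sigma\le\tau\le T$ be $\mathcal G$-stopping times with $\tau-\sigma\le\delta=2^{-m}T$. Let $\phi$ be a compactly supported probability density, and put $\Psi(x)=\int|x-y|\phi(y)\,dy$. We first show that
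$$\Big|\mathbb E\Big[\Psi(X_\tau)-\Psi(X_\sigma)-\int_\sigma^\tau\phi(X_t)h(t)^2dt\Big]\Big|\le C\delta^{2/3},\tag{20}$$
with $C$ independent of $\phi$.

Suppose that $\phi$ is continuous. Put $H_t^n=\Psi'(X_{\lfloor t\rfloor})1_{\sigma\le\lfloor t\rfloor<\tau}$ and $A_n=\mathbb E\int H^ndX$. The quadratic sums of $X$ converge to $\int h^2dt$ and are bounded in $L^2$. So by Taylor's formula $A_n$ converges to the expectation in (20).

For $s\ge\varepsilon$, the increment $M_s-M_{s-\varepsilon}$ is Gaussian and independent of $X_{s-\varepsilon}$. Hence
$$\mathbb P(|X_s-y|\le\varepsilon)\le C\,\frac{\varepsilon+\varepsilon^{2/3}}{\sqrt\varepsilon}+\mathbb P(|Y_s-Y_{s-\varepsilon}|>\varepsilon^{2/3})\le C\varepsilon^{1/6}.$$
Take $\varepsilon=\Delta^{1/3}$. For $s\ge\varepsilon$, any given $y$ lies between $X_s$ and $X_{s+\Delta/2}$ with probability at most $C\Delta^{1/18}$. Since $\Psi''=2\phi$, it follows that
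$$\mathbb E\int|H^{n+1}-H^n|\,dt\le C\min(2^{-m},2^{-n/18})\quad(n\ge m),\qquad\mathbb E\int|H^m|\,dt\le2\delta.$$
Now $|H^n|\le1$, $A_m=\mathbb E\int H^m\alpha^mdt$, and $A_{n+1}-A_n=\mathbb E\int(H^{n+1}-H^n)\alpha^{n+1}dt$. Hölder's inequality and Corollary 9 with $p=4$ give
$$|\lim_nA_n|\le C\sum_{n\ge m}\sqrt{n+1}\,\min(2^{-m},2^{-n/18})^{3/4}\le C\delta^{2/3}.$$
This is (20) for continuous $\phi$.

With $\sigma=0$ and $\tau=T$, it shows that the expected occupation measure of $X$ has a bounded density. Hence (20) extends to general $\phi$ by approximation in $L^1$. Since the paths are bounded, the sufficiency of $\chi\in L^1_{\rm loc}$ follows too.

Conversely, suppose that the integral is a.s. finite, and fix $y_0$. Let $\sigma_0$ be the hitting time of $y_0$, and put $\tau_j=T\wedge\inf\{t:\int_0^t\chi(X_r)\,dr>j\}$. By Lemma 12 we can fix $j$ so that $E=\{\sigma_0\le T/2,\ \tau_j=T\}$ has positive probability. For $\delta\le T/2$ take $\sigma=\sigma_0\wedge\tau_j$ and $\tau=(\sigma_0+\delta)\wedge\tau_j$. Then
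$$\mathbb E\big[|X_\tau-y_0|-|X_\sigma-y_0|\big]\ge\mathbb E\big[1_E|X_{\sigma_0+\delta}-X_{\sigma_0}|\big]\ge c\sqrt\delta-C\delta^{2/3},$$
where $c>0$ depends on $\mathbb P(E)$. Indeed, the increment of $M$ is conditionally Gaussian with variance of order $\delta$, and the $2/3$-Hölder norm of $Y$ is integrable.

Fix $\delta$ so small that this lower bound exceeds the right side of (20), say by $3\varepsilon$. If $\phi$ is supported in $[y_0-\varepsilon,y_0+\varepsilon]$, then $\Psi$ is within $\varepsilon$ of $|\cdot-y_0|$. So (20) gives
$$\mathbb E\int_0^{\tau_j}\phi(X_t)h(t)^2dt\ge\varepsilon.$$
Taking for $\phi$ normalized truncations of $\chi$, we obtain $\int_{y_0-\varepsilon}^{y_0+\varepsilon}\chi\,dy\le Cj/\varepsilon$. ∎

### Proof of Theorem 5

Fix $y$; all estimates below are uniform in $y$. Put $q(x)=g(x,y)^21_{x\le1}-2h^2$ and
$$k(r)=\int_0^\infty\!\!\int_0^\infty K(|r|+b,x)K(b,x)\,q(x)\,dx\,db.$$
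By (3) and (4), $hD(t,r,y)=k(t-r)+O(t^{-1/2})$. As in (6), $|k(r)|\le C|r|^{-1/2}$ and $|k'(r)|\le C|r|^{-3/2}$.

The Fourier transform of $K(\cdot,x)$ is $e^{-x\sqrt{i\xi}}$. Therefore, as a tempered distribution,
$$\hat k(\xi)=\int_0^\infty e^{-x\sqrt{2|\xi|}}q(x)\,dx.$$
The substitution $\lambda=\sqrt{2\xi}$ gives $\int_{1/2}^\infty\hat k(\xi)^2d\xi=\Lambda_*(y)$. The transform of $k1_{|r|\le1}$ is bounded. That of $k1_{|r|>1}$ is $O(1/|\xi|)$ away from 0, by integration by parts. Plancherel's theorem now gives
$$\Lambda(t,y)^{1/2}=\frac{\Lambda_*(y)^{1/2}}{\sqrt{2\pi}\,h}+O(1+|\log t|),$$
where the two sides are infinite together. We may thus replace $\Lambda(t,X_t)$ with $\Lambda_*(X_t)$ in both tests of Theorem 4. Lemma 13 completes the proof. ∎

**Remark 1.** Let $h=1$ and $\gamma>0$. Put $\vartheta=\min(|y|,1)$, $\varepsilon=\vartheta^\gamma$ and
$$g(x,y)=(2+\vartheta x^{\varepsilon})^{1/2}.$$
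This function is bounded and continuous, and $g(0,y)^2=2$. It is uniformly Lipschitz in $y$, because $\partial_\vartheta(\vartheta x^\varepsilon)=x^\varepsilon(1+\gamma\varepsilon\log x)$ is bounded. Moreover
$$\lambda\int_0^1e^{-\lambda x}g(x,y)^2dx-2=\vartheta\,\Gamma(1+\varepsilon)\lambda^{-\varepsilon}+O(e^{-\lambda}).$$
Hence $\Lambda_*(y)^{1/2}=2^{-1/2}\Gamma(1+\varepsilon)\vartheta^{1-\gamma/2}+O(1)$ for $y\ne0$. Theorem 5 gives three regimes.

| Range | $X$ is a $\mathcal G$-semimartingale | $\mu\ll\nu$ |
|---|---|---|
| $0<\gamma<3$ | yes | yes |
| $3\le\gamma<4$ | yes | no |
| $\gamma\ge4$ | no | no |

In particular, continuity cannot replace the Hölder hypothesis in Theorem 3.

**Remark 2.** The criteria involve neither $f$, nor the $b_i$, nor the control. For constant $g$ and $h$ with $g^2\ne2h^2$ we have $S=\emptyset$, so $\mu\perp\nu$ under every bounded control, including the optimal controls of [6]. This covers both $g=0$ and the case $g=h$ of equal intensities. When $\mu\ll\nu$, we do not claim the reverse relation $\nu\ll\mu$.
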